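# Level sets in weak and Wasserstein metrics: minimax rates, adaptation and credible regions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Level sets are usually estimated in the Hausdorff or the Lebesgue metric, where they inherit the rate of the underlying function. We show that the set itself can be recovered polynomially faster in weaker metrics. Let $f$ be $\alpha$-Hölder on $[0,1]^d$, with $\alpha>1$, $d\ge2$, and an interior level set near which the gradient does not vanish. We find the minimax rate for $\{f\ge c\}$ in a scale of negative Besov metrics, with smoothing index $\sigma\ge0$ and integrability index $p$, which covers the Hölder integral probability metrics. For connected sets we also treat the Wasserstein distances $W_p$, $p<\infty$, which correspond to $\sigma=1/p$. In the white noise model, in density estimation, and in regression with uniform design and bounded responses, the minimax exponent is
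$$\min\Big\{\frac{\alpha+\sigma}{2\alpha+d},\ \frac{\alpha}{2\alpha+1},\ \frac{4\alpha-2}{4\alpha+d+1},\ \frac{\alpha^2}{2\alpha+d}\Big\}.$$
The bounds match up to logarithms. They match up to constants if $\sigma>0$, $p<\infty$ and only one of the four exponents is smallest. A single procedure attains all these rates up to logarithms, for $\alpha$ unknown in a compact range. It yields a projection-posterior with the same rates and, for known $\alpha$, credible regions with assured coverage. The uncorrected spike-and-slab posterior gains nothing from the weaker metrics.

**Keywords and phrases:** Level sets, minimax rate, Wasserstein distance, bias correction, posterior contraction, coverage.

## 1. Introduction

Given a function $f$ on $[0,1]^d$ and a constant $c$, the contour $\mathcal L_f=\{f=c\}$ encloses the region $A_f=\{f\ge c\}$. Such regions describe clusters, decision regions and subpopulations with a high expected response. Their estimation in the Hausdorff metric and in the Lebesgue measure of the symmetric difference was studied by Polonik [22], Tsybakov [27], Rigollet and Vert [24] and Singh et al. [26]. Bayesian rates were first obtained by Gayraud and Rousseau [9]. Li and Ghosal [18] derived adaptive contraction rates and, for known smoothness, credible regions with frequentist coverage. They bound both metrics by the $L^\infty$-distance between the functions, which gives the rate $(\log n/n)^{\alpha/(2\alpha+d)}$ at a regular level.

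These two metrics charge fully for every small oscillation of the contour. The volume of $A_f$, its centre of mass, averages over it and the cost of transporting it are much less sensitive to such oscillations. We therefore ask how accurately one estimated set can reproduce all these features at once, and whether a posterior distribution achieves that accuracy.

For a smooth density, the analogous question has been answered in Wasserstein distance by Niles-Weed and Berthet [20] and Divol [8], and in integral probability metrics by Uppal et al. [29], among others. The map $f\mapsto 1_{A_f}$ is nonlinear, and those results do not transfer to it. The closest work on level sets concerns one scalar at a time. Qiao [23] estimated surface integrals at the rate $n^{-\alpha/(2\alpha+1)}$ when the smoothness is large relative to $d$. Chen and Gao [7] proved that this rate is a lower bound for integrals over $A_f$, and attained it in regression under further smoothness conditions.

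In this paper we determine the minimax rate for the set itself. In a metric that smooths the displacement of the contour by $\sigma$ derivatives, it is
$$\rho_n(\alpha,\sigma)=n^{-\frac{\alpha+\sigma}{2\alpha+d}}+n^{-\frac{\alpha}{2\alpha+1}}+n^{-\frac{4\alpha-2}{4\alpha+d+1}}+n^{-\frac{\alpha^2}{2\alpha+d}}(\log n)^{-\frac{\alpha(\alpha+d)}{2\alpha+d}},\tag{1}$$
apart from logarithms in the boundary cases listed in Theorem 3.1. The four terms come, in order, from

- independent local displacements of the contour;
- a common displacement of a whole piece of it;
- the quadratic effect of oscillations too small to be detected;
- the limited smoothness of $1_{A_f}$ as a function of the level.

For every $\sigma>0$, the rate (1) is polynomially faster than the $L^\infty$-rate.

The main step is to estimate each wavelet coefficient of $1_{A_f}$ with an accuracy that depends sharply on its scale. We expand a smoothed indicator in an infinite series indexed by tuples of frequencies. Integration by parts across the unknown contour bounds each term, and the term is either estimated without bias or dropped, according to its frequencies and the scale of the wavelet.

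Several ingredients come from functional estimation. Polynomial bias corrections go back to Bickel and Ritov [2] and Birgé and Massart [3]. The selection of tuples of frequencies goes back to Kerkyacharian and Picard [13] and Robins et al. [25]. Unbiased estimation of trigonometric approximations, and lower bounds by moment matching, appear in Lepski et al. [17]; see also Cai and Low [4] and Han et al. [11]. A term like the last one in (1) occurs for Hölder-smooth functionals in Koltchinskii and Zhilova [14].

Section 2 introduces the models and metrics. Section 3 gives the minimax rates. Section 4 treats adaptation, posterior contraction and credible regions. All proofs are in Section 5. Throughout, $d\ge2$ and $\alpha>1$.

## 2. Preliminaries

### 2.1. Notations and models

We write $\lambda$ for Lebesgue measure, $p'$ for the conjugate of $p$, and
$$D=2\alpha+d,\qquad \epsilon_n=(\log n/n)^{\alpha/D}.$$
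The Hölder norm is $\|\cdot\|_\alpha$. For integer $\alpha$ it requires Lipschitz derivatives of order $\alpha-1$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or $f$. All statements are for large $n$. We consider three models.

1. *White noise:* $dY=f\,dx+n^{-1/2}dW$ on $[0,1]^d$.
2. *Density estimation:* $X_1,\dots,X_n$ are i.i.d. with density $f$, and $c>0$.
3. *Regression:* $(X_i,Y_i)$ are i.i.d., $X_i$ is uniform on $[0,1]^d$, $\mathrm E(Y_i\mid X_i)=f(X_i)$ and $|Y_i|\le B$. The conditional law of $Y_i$ is otherwise unknown, and suprema over $f$ include it.

Procedures may be randomized. In particular, white noise data can be split into independent copies with larger noise.

### 2.2. Level sets

Fix known constants $L,\delta>0$, with $B\ge2L$ in regression. Let $\mathcal F_\alpha=\mathcal F_\alpha(L,\delta)$ consist of the functions (densities in model 2) satisfying

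- (R1) $\|f\|_\alpha\le L$;
- (R2) $|\nabla f|\ge\delta$ wherever $|f-c|<\delta$;
- (R3) $f\le c-\delta$ outside $[\delta,1-\delta]^d$.

Condition (R2) is the gradient condition of Lemma 2.1 in [18]. Let $\mathcal F_\alpha^{\rm con}$ be the subclass for which $A_f$ is nonempty and connected.

To exclude degenerate classes, fix a smooth function $f_0$, a positive density in model 2, with the following properties. The value $c$ is regular, $A_{f_0}$ is connected and lies in the open cube, and $f_0(x)=c+x_1-x_1^0$ near some point $x^0$. We assume that $L$ is large and $\delta$ small enough that $f_0\in\mathcal F_\alpha(L/2,2\delta)$.

Put $\Omega=[\delta/2,1-\delta/2]^d$, and let $\|\cdot\|_\Omega$ be the supremum norm on $\Omega$.

**Lemma 2.1.** *(i) Let $g$ have bounded $\alpha$-Hölder norm on $\Omega$, with $|\nabla g|\ge\delta/2$ where $|g-c|<\delta/2$. For all $\epsilon,t>0$ and every ball $U$ of radius $r\lesssim1$,*
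$$\lambda(\{|g-c|\le\epsilon\}\cap U\cap\Omega)\lesssim\epsilon r^{d-1},\qquad\int_{U\cap\Omega}\frac{dx}{t(1+|g-c|/t)^2}\lesssim r^{d-1}.$$
*(ii) If $f,g\in\mathcal F_\alpha$ and $\|f-g\|_\Omega\le\epsilon$, with $\epsilon$ small, then $\mathrm{Haus}(\mathcal L_f,\mathcal L_g)+\lambda(A_f\triangle A_g)\lesssim\epsilon$.*

Here two empty sets have Hausdorff distance zero.

### 2.3. Wavelets and metrics

Let $\{\Psi_{j,k}:j\ge0\}$ be a tensor product Daubechies basis on $\mathbb R^d$, with the scaling functions included at level $0$. Its regularity $q$ is taken larger than $\alpha+\sigma+3$ for the parameters under consideration. For measurable $A,A'\subset[0,1]^d$, $\sigma\ge0$ and $1\le p\le\infty$, define
$$v_{j,k}(A)=2^{j(d/2-1)}\int_A\Psi_{j,k},\qquad d_{\sigma,p}(A,A')=\sum_{j\ge0}2^{-j\sigma}\,2^{-j(d-1)/p}\,\|v_{j,\cdot}(A)-v_{j,\cdot}(A')\|_{\ell^p}.\tag{2}$$
This is the norm of $1_A-1_{A'}$ in the Besov space $B^{-s}_{p,1}$, where $s=\sigma+1-1/p$; see Giné and Nickl [10].

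Our lower bounds also hold in the smaller norm of $B^{-s}_{p,\infty}$, so the results apply to every norm between the two. This covers the negative Sobolev norms and the Lebesgue metric ($\sigma=0$, $p=1$). For $\sigma>0$ and $p=1$, it covers the integral probability metric
$$\sup_{\|\varphi\|_\sigma\le1}\Big|\int_A\varphi-\int_{A'}\varphi\Big|.$$
Finally, $W_p(A,A')$ denotes the $p$-Wasserstein distance between the uniform distributions on $A$ and $A'$.

Let $f\in\mathcal F_\alpha$ and $\epsilon\lesssim2^{-j}$. By Lemma 2.1 and the Lipschitz property of $f$, only $O(2^{j(d-1)})$ wavelets of level $j$ have a supporting cube that meets $\{|f-c|\le\epsilon\}$. Since wavelets integrate to zero,
$$\#\{k:v_{j,k}(A_f)\ne0\}\lesssim2^{j(d-1)},\qquad|v_{j,k}(A_f)|\lesssim2^{-j}.\tag{3}$$

## 3. Minimax rates for level sets

Denote the four exponents in (1) by
$$e_0=\frac{\alpha+\sigma}{D},\qquad e_1=\frac{\alpha}{2\alpha+1},\qquad e_2=\frac{4\alpha-2}{4\alpha+d+1},\qquad e_\infty=\frac{\alpha^2}{D}.$$
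We say that there is *no tie* if exactly one of them equals their minimum.

**Theorem 3.1.** *Let $\sigma\ge0$ and $1\le p\le\infty$. In each of the three models,*
$$\rho_n(\alpha,\sigma)\lesssim\inf_{\hat A}\sup_{f\in\mathcal F_\alpha}\mathrm E_f\,d_{\sigma,p}(\hat A,A_f)\lesssim\rho_n(\alpha,\sigma)(\log n)^C.$$
*If $\sigma>0$, $p<\infty$ and there is no tie, the factor $(\log n)^C$ can be removed. The upper bounds are attained by sets $A_{\hat g}$ with $\hat g\in\mathcal F_\alpha$.*

**Theorem 3.2.** *Let $1\le p<\infty$. In each of the three models,*
$$\rho_n(\alpha,1/p)\lesssim\inf_{\hat A}\sup_{f\in\mathcal F^{\rm con}_\alpha}\mathrm E_f\,W_p(\hat A,A_f)\lesssim\rho_n(\alpha,1/p)(\log n)^C.$$
*If there is no tie for $\sigma=1/p$, the factor $(\log n)^C$ can be removed.*

**Remark 3.1.** For $\alpha\ge2$ and $d\ge4$, the minimax rate in $W_p$ is exactly $n^{-(\alpha+1/p)/(2\alpha+d)}$. Its exponent tends to the Hausdorff exponent as $p\to\infty$. For $W_1$ and $d\ge4$, the exponent is $\min(\alpha+1,\alpha^2)/(2\alpha+d)$, with a transition at the golden ratio. Lemma 5.2 shows that $e_2$ plays no role when $\sigma\le1$. It is the smallest exponent when, for example, $\alpha=3$, $d=20$ and $\sigma\ge5$.

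**Remark 3.2.** The last three lower bounds are proved for the volume $\lambda(A_f)$. Hence the rate $n^{-\alpha/(2\alpha+1)}$ of [7] is not attainable for all $\alpha$ and $d$ in our models. In regression, the lower bounds use that the error law is unknown. We make no claim about regression with a known Gaussian error law.

## 4. Adaptation, posterior contraction and credible regions

We first show that a posterior which discards fine scales cannot benefit from a weaker metric.

**Proposition 4.1.** *In the white noise model, consider a prior with independent coefficients in a Cohen–Daubechies–Vial wavelet basis of regularity greater than $\alpha$. Let $J_n\to\infty$. Suppose that the posterior probability of a nonzero coefficient at some level $j\ge J_n$ tends to zero in mean, uniformly over $\mathcal F_\alpha$. Then, for some $c_1>0$,*
$$\liminf_n\ \sup_{f\in\mathcal F_\alpha}\mathrm E_f\,\Pi\big(g:|\lambda(A_g)-\lambda(A_f)|\ge c_12^{-\alpha J_n}\mid Y\big)\ge1/2.$$

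The spike-and-slab prior of [18] has this property with $2^{J_n}\asymp(n/\log n)^{1/D}$. This is shown in the proof of their Proposition 6.1, following Hoffmann et al. [12]. The scaling functions sum to one, so $d_{\sigma,p}$ dominates the difference of volumes. That posterior therefore contracts no faster than $\epsilon_n$ in any $d_{\sigma,p}$.

The next theorem provides a correction. Call $g'$ *$\alpha$-close* to $g$ if the following bounds hold, the first for all $\sigma$ and $p$, and the second for all $p<\infty$:
$$\begin{aligned}d_{\sigma,p}(A_{g'},A_g)&\lesssim\rho_n(\alpha,\sigma)(\log n)^C,\\ W_p(A_{g'},A_g)&\lesssim\rho_n(\alpha,1/p)(\log n)^C\quad\text{if $A_g$ is nonempty and connected},\\ \mathrm{Haus}(\mathcal L_{g'},\mathcal L_g)+\lambda(A_{g'}\triangle A_g)&\lesssim\epsilon_n.\end{aligned}$$

**Theorem 4.2.** *The following hold in each of the three models.*

*(i) Given $\alpha$, there is a random set of functions $\mathbb C_\alpha$, any two of whose members are $\alpha$-close, such that $\inf_{f\in\mathcal F_\alpha}\mathrm P_f(f\in\mathbb C_\alpha)\ge1-n^{-2}$.*

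*(ii) Given $1<\alpha_0<\alpha_1$, there is a nonempty random set $\hat{\mathbb C}$, not depending on $\alpha$, $\sigma$ or $p$, with the following property. For all $\alpha\in[\alpha_0,\alpha_1]$ and $f\in\mathcal F_\alpha$, with probability at least $1-1/n$, every member of $\hat{\mathbb C}$ is $\alpha$-close to $f$.*

**Remark 4.1.** Move each posterior draw to a nearest point of $\hat{\mathbb C}$ in $\|\cdot\|_\Omega$. This gives a projection-posterior in the sense of Lin and Dunson [19] and Chakraborty and Ghosal [6]. By (ii), it contracts adaptively at the minimax rate, up to logarithms, in all the metrics above, and it keeps the Hausdorff rate $\epsilon_n$ of [18]. These guarantees come from the projection and hold for any prior.

**Remark 4.2.** For known $\alpha$, project onto $\mathbb C_\alpha$ whenever it is nonempty. The region $\{A_g:g\in\mathbb C_\alpha\}$ then has credibility one and coverage tending to one. Its diameter is of the minimax order, up to logarithms, in all these metrics at once. It resembles the multiscale sets of Castillo and Nickl [5], but constrains the coefficients of $1_{A_g}$.

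## 5. Proofs

*Proof of Lemma 2.1.* (i) Divide $\Omega$ into cubes of a small fixed side. On each cube meeting $\{|g-c|<\delta/2\}$, one partial derivative has constant sign and is bounded away from zero. Fubini's theorem gives the first bound for $\epsilon<\delta/2$, and it is trivial for larger $\epsilon$. The second follows by summing over dyadic values of $|g-c|/t$.

(ii) Mollify $\nabla f$ at a small fixed scale, cut it off and rescale it. This gives a vector field $Z$, bounded in $C^1$ uniformly in $f$, with $Z\cdot\nabla f\ge1$ on $\{|f-c|<\delta\}$. Its forward or backward flow takes any point of $\mathcal L_g$ to $\mathcal L_f$ within time $\epsilon$. The same holds with $f$ and $g$ exchanged. The Lebesgue bound follows from (i). ∎

### 5.1. Estimating one coefficient

Let $K=\lceil\alpha\rceil+1$, or $K=\lceil\alpha_1\rceil+1$ when $\alpha$ ranges over $[\alpha_0,\alpha_1]$. For $M\ge1$, an *$M$-test function* is a function $\varphi$ supported in the interior of $\Omega$ and in a ball of radius $O(1/M)$, with $\|\partial^i\varphi\|_\infty\lesssim M^{|i|}$ for $|i|\le K$. Put
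$$V_\varphi(f)=M^{d-1}\int_{A_f}\varphi.$$
By (R3), we may multiply $\Psi_{j,k}$ by a fixed cutoff without changing $v_{j,k}(A_f)$. Thus every $v_{j,k}(A_f)$ has this form, with $M=2^j$.

**Proposition 5.1.** *There are numbers $r_n(M)$, $1\le M\le n$, and estimators of the $V_\varphi(f)$ with root mean squared error $O(r_n(M))$, uniformly in $\varphi$ and $f\in\mathcal F_\alpha$. They can be chosen to satisfy either of the following.*

*(a) $\sum_{2^j\le n}2^{-j\sigma}r_n(2^j)\lesssim\rho_n(\alpha,\sigma)(\log n)^C$ for every $\sigma\ge0$, with all constants uniform over $\alpha\in[\alpha_0,\alpha_1]$.*

*(b) $\sum_{2^j\le n}2^{-j\sigma}r_n(2^j)\lesssim\rho_n(\alpha,\sigma)$, for a given $\sigma>0$ with no tie.*

The proof involves
$$\gamma=\frac{\alpha(d-1)}{D}<\alpha,\qquad e_k=\frac{k\{k(\alpha-1)+1\}}{kD-d+1},\quad k\ge1.$$
This agrees with the earlier definitions of $e_1$ and $e_2$.

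**Lemma 5.2.** *If $e_2\le\min(e_1,e_\infty)$, then $\alpha\ge2$ and $De_2>\alpha+1$. If the inequality is strict, then also $\gamma>1$. Moreover, $e_k>e_2$ for $3\le k\le\gamma+1$.*

*Proof.* Let $z=(d-1)/D\in(0,1)$, so that $De_k=\{k(\alpha-1)+1\}/(1-z/k)$. The inequalities $e_2\le e_1$ and $e_2\le e_\infty$ read
$$\frac{2(\alpha-1)}{3\alpha-2}\le z\le\frac{2(\alpha-1)^2}{\alpha^2}.$$
They force $(2\alpha-1)(\alpha-2)\ge0$, so $\alpha\ge2$ and $De_2>2\alpha-1\ge\alpha+1$. In the strict case, $\gamma=\alpha z>2\alpha(\alpha-1)/(3\alpha-2)\ge1$. If $3\le k\le\gamma+1$, then $\alpha>2$ and
$$\frac{e_k}{e_2}=\frac{k(\alpha-1)+1}{2\alpha-1}\cdot\frac{1-z/2}{1-z/k}>\frac{k+1}{3}\cdot\frac{k}{2(k-1)}\ge1.\qquad∎$$

*Proof of Proposition 5.1.* Suppose first that $M>n^{1/D}$. Plug in a kernel estimator $\hat f$ with bandwidth $n^{-1/D}$. With $a=n^{-\alpha/D}$, it satisfies $\mathrm E|\hat f(x)-f(x)|^4\lesssim a^4$ on $\Omega$. A point $x$ is misclassified only if $|\hat f(x)-f(x)|\ge|f(x)-c|$. By Minkowski's inequality and Lemma 2.1, the error is at most a multiple of
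$$M^{d-1}\int_{\operatorname{supp}\varphi}\min\{1,a^2|f-c|^{-2}\}\lesssim a.$$
Take $r_n(M)=a$. These scales contribute $O(n^{-e_0})$ to the sum, with an extra logarithm if $\sigma=0$.

For the other scales we use one of two tunings:
$$\text{(I)}\quad h=n^{-1/D},\ \ \Lambda=1;\qquad\qquad\text{(II)}\quad h=(\log n/n)^{1/D},\ \ \Lambda=\eta\log n.$$
Here $\eta\in(0,1)$ is chosen at the end, and the constants $C$ below do not depend on it. Assume $M\le1/h$, and put
$$t=h^\alpha/\Lambda,\qquad n'=n/M^{d-1},\qquad N_j=2^j/h.$$
Both tunings satisfy
$$N_j^{-\alpha}/t=\Lambda2^{-\alpha j},\qquad(N_j^d/n)^{1/2}/t\le\sqrt\Lambda\,2^{dj/2}.\tag{4}$$

**Step 1: smoothing and expansion.** Let $\kappa$ be an even Schwartz function whose Fourier transform $\hat\kappa$ is supported in $[-1,1]$ and equals one near zero. Put $G(u)=\int_{-\infty}^{u/t}\kappa$. This function is entire, and integration by parts in its Fourier representation gives
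$$|G^{(i)}(u)|\le C^it^{-i}(1+|u|/t)^{-K-2},\qquad i\ge1.\tag{5}$$

Let $U(u)=\int\varphi\,1\{f\ge c+u\}$, so that $\int\varphi\,G(f-c)=\int\kappa(z)U(tz)\,dz$. Take a fixed partition of unity such that, on each patch, either $|f-c|\ge\delta/2$ or one partial derivative of $f$ is bounded away from zero. Patches of the first kind contribute a constant to $U$ on $(-\delta/2,\delta/2)$.

On a patch of the second kind, say with $\partial_1f\gtrsim1$, write $\{f=c+u\}$ as $x_1=\zeta(x',u)$. The functions $\zeta(x',\cdot)$ have bounded $\alpha$-Hölder norm. The patch contributes $-\int\varphi(\zeta,x')\,\partial_u\zeta\,dx'$ to $U'$, where $\varphi$ is now localized to the patch and $x'$ ranges over a set of measure $O(M^{1-d})$. Hence $U'$ has $(\alpha-1)$-Hölder norm $O(M^{1-d}M^{\alpha-1})$ on $(-\delta/2,\delta/2)$.

It follows that $U$ differs from its Taylor polynomial at zero by $O(M^{1-d}M^{\alpha-1}|u|^\alpha)$. This bound extends to $|u|\ge\delta/2$, since $|U|\lesssim M^{-d}$. All moments of $\kappa$ of positive order vanish, so
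$$\Big|M^{d-1}\int\varphi\,G(f-c)-V_\varphi(f)\Big|\lesssim M^{\alpha-1}t^\alpha.\tag{6}$$

Let $H$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,K$. Put
$$H_0=N_0^dH(N_0\cdot),\qquad H_j=N_j^dH(N_j\cdot)-N_{j-1}^dH(N_{j-1}\cdot),\qquad u_j=H_j*f.$$
On $\Omega$, for $|i|\le K$,
$$|\partial^iu_j|\lesssim N_j^{|i|-\alpha}\quad(j\ge1),\qquad|\partial^i\nabla u_0|\lesssim h^{-|i|}.\tag{7}$$
Also, $u_0$ satisfies the assumptions of Lemma 2.1(i).

Let $j^*$ be the largest index with $N_{j^*}\le1/t$. Then $\|f-\sum_{j\le j^*}u_j\|_\Omega\lesssim t^\alpha=o(t)$. By (5) and Lemma 2.1, (6) remains true when $f$ is replaced by this sum inside $G$. Taylor expansion gives the absolutely convergent series
$$\int\varphi\,G\Big(\sum_{j\le j^*}u_j-c\Big)=\sum_{k\ge0}\frac1{k!}\sum_{J\in\{1,\dots,j^*\}^k}T_J,\qquad T_J=\int\varphi\,G^{(k)}(u_0-c)\prod_{i=1}^ku_{j_i}.\tag{8}$$

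**Step 2: unbiased estimators.** In models 2 and 3 we may take the sample size to be Poisson with mean $n$. Indeed, a Poisson sample with mean $n/2$ can be extracted from the data except with exponentially small probability, and the final estimator can be clipped to the bounded range of $V_\varphi$.

For a bounded complex function $v$, define $\mathcal E(v)$ in the three models by
$$\exp\Big(\int v\,dY-\frac1{2n}\int v^2\Big),\qquad\prod_i\Big(1+\frac{v(X_i)}n\Big),\qquad\prod_i\Big(1+\frac{Y_iv(X_i)}n\Big).$$
Direct calculation gives
$$\mathrm E\,\mathcal E(v)=e^{\int vf},\qquad\mathrm E\,\mathcal E(v)\mathcal E(\tilde v)=\exp\Big(\int(v+\tilde v)f+\frac1n\int v\tilde v\varrho\Big),\tag{9}$$
where $\varrho$ is $1$, $f$ and $\mathrm E(Y^2\mid X=\cdot)$ respectively. In each case $\varrho$ is bounded.

For $k\ge1$ we have $G^{(k)}(u)=(2\pi)^{-1}\int\hat\kappa(t\omega)(\mathrm i\omega)^{k-1}e^{\mathrm i\omega u}d\omega$. The same formula with $k=0$, and $e^{\mathrm i\omega u}-1$ in place of $e^{\mathrm i\omega u}$, gives $G(u)-1/2$. Insert this in $T_J$, and replace $e^{\mathrm i\omega u_0(x)}\prod_iu_{j_i}(x)$ by
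$$\partial_{z_1}\cdots\partial_{z_k}\,\mathcal E\Big(\mathrm i\omega H_0(x-\cdot)+\sum_iz_iH_{j_i}(x-\cdot)\Big)\Big|_{z=0}.$$
This defines an unbiased estimator $\hat T_J$. If $T_J^{(m)}(y_1,\dots,y_m)$ is the kernel of the $m$th derivative of $f\mapsto T_J$, then
$$\operatorname{Var}\hat T_J=\sum_{m\ge1}\frac1{n^mm!}\int|T_J^{(m)}|^2\,\varrho^{\otimes m}.\tag{10}$$
For the functionals $e^{\int vf}$, the corresponding covariance identity is the power series of (9). It is preserved by differentiation in $z$ and by integration over the compact range of $(x,\omega)$, which proves (10). This is the Fock space identity; see Last and Penrose [15].

**Step 3: bounds for one term.** Let $k\ge1$, and order $J$ so that $j_1$ is largest. Put $N=N_{j_1}$, $w=j_2+\dots+j_k$, $\nu=\min(k-1,K)$, and
$$B_J=(tN)^\nu N^{-\alpha}2^{-\alpha w},\qquad R_J=\big(N^{2\alpha+1}2^{Dw}/n'\big)^{1/2}.$$
We claim that
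$$M^{d-1}|T_J|\le C^k\Lambda^kB_J,\qquad M^{d-1}\operatorname{sd}(\hat T_J)\le C^ke^{C\Lambda}\big(\Lambda+\sqrt{k\Lambda}\big)^kB_JR_J.\tag{11}$$

In $T_J^{(m)}$, some number $l$ of derivatives fall on $G^{(k)}$, and the others on a set $S$ of $m-l$ factors $u_{j_i}$. For each $S$ this gives $m!/l!$ copies, with permuted arguments, of
$$Q_{S,l}=\int\varphi(x)\,G^{(k+l)}(u_0(x)-c)\prod_{i\notin S}u_{j_i}(x)\prod_{i\in S}H_{j_i}(x-y_i)\prod_{i=1}^lH_0(x-y_i')\,dx.$$
Note that $Q_{\emptyset,0}=T_J$.

Split the integral with a smooth cutoff in $u_0-c$, equal to one on $[-\delta/4,\delta/4]$ and supported in $(-\delta/2,\delta/2)$. In the part near the contour, integrate by parts $\nu$ times using
$$G^{(i+1)}(u_0-c)=|\nabla u_0|^{-2}\,\nabla u_0\cdot\nabla\{G^{(i)}(u_0-c)\}.$$
By (7) and $M\le1/h\le N$, each derivative costs at most $CN$. The product rule produces at most $C^{k+l}$ terms, because $\nu\le K$. In the remaining part, (5) supplies a factor $t^K\le(tN)^\nu$.

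Let $\mu$ be the measure with density $t^{-1}(1+|u_0-c|/t)^{-2}$ on $\operatorname{supp}\varphi$. List the frequencies of the $m$ kernels as $N_{(1)},\dots,N_{(m)}$ in any order, and relabel their arguments accordingly. Since $k+l-\nu\ge1$, (5) gives
$$|Q_{S,l}|\le\frac{C^{k+l}(tN)^\nu}{t^{k+l-1}}\prod_{i\notin S}N_{j_i}^{-\alpha}\int\prod_{i=1}^mN_{(i)}^d\,1\{|x-y_i|\le2/N_{(i)}\}\,d\mu(x).\tag{12}$$
By Lemma 2.1, $\mu$ has total mass $O(M^{1-d})$ and gives mass $O(r^{d-1})$ to balls of radius $r$. The case $m=0$ and (4) prove the first part of (11).

For $m\ge1$, the squared $L^2(dy)$-norm of the integral in (12) is at most
$$C^m\prod_iN_{(i)}^d\iint1\{|x-x'|\le4/N_{(1)}\}\,d\mu(x)\,d\mu(x')\le C^mM^{1-d}N_{(1)}\prod_{i\ge2}N_{(i)}^d.$$
List $H_{j_1}$ first if $1\in S$, and any kernel first otherwise. Using $N_{(1)}\le N$ and (4), we obtain
$$M^{d-1}n^{-m/2}\|Q_{S,l}\|_2\le C^{k+l}(tN)^\nu(N/n')^{1/2}2^{dw/2}\Lambda^{k-|S|+m/2}=C^{k+l}B_JR_J\,\Lambda^{k-|S|+m/2}.$$
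By (10), $\operatorname{sd}(\hat T_J)$ is at most the sum over $S$ and $l$ of $C^mn^{-m/2}\|Q_{S,l}\|_2\sqrt{m!}/l!$. Now
$$\sqrt{m!}/l!\le2^{m/2}k^{|S|/2}/\sqrt{l!},\qquad\sum_l(C\sqrt\Lambda)^l/\sqrt{l!}\le e^{C'\Lambda}.$$
Summing over $S$ by the binomial theorem proves (11).

For $k=0$, the same argument with $\nu=0$ and $N=1/h$ gives $M^{d-1}\operatorname{sd}(\hat T_\emptyset)\le e^{C\Lambda}(hn')^{-1/2}$.

**Step 4: summation.** Define
$$\hat V_\varphi=M^{d-1}\Big(\hat T_\emptyset+\sum_{k\ge1}\frac1{k!}\sum_{J:\,R_J\le1}\hat T_J\Big).$$
The sum is finite because $w\ge k-1$. By (6), (8) and (11), its root mean squared error is at most a multiple of
$$M^{\alpha-1}t^\alpha+e^{C\Lambda}\Big\{(hn')^{-1/2}+\sum_{k\ge1}\frac{C^k(\Lambda+\sqrt{k\Lambda})^k}{k!}\,\Sigma_k\Big\},\tag{13}$$
where
$$\Sigma_k=\sum_{j_1\le j^*}\ \sum_{j_2,\dots,j_k\le j_1}B_J\min(1,R_J).$$
For any fixed $C$, the coefficients of the $\Sigma_k$ in (13) sum to at most $e^{C'\Lambda}$. Put
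$$N_k^*=(n^{k-1}n')^{1/(kD-d+1)},\qquad b_k(M)=(N_k^*)^{-k(\alpha-1)-1}.$$
Since $1/h\le N_1^*$, we have $(hn')^{-1/2}\le b_1(M)$. We bound $\Sigma_k$ using $\min(1,R_J)\le R_J^\theta$ for $0\le\theta\le1$.

*Case $k\le\gamma+1$.* Here $\nu=k-1$. If $\theta>2\alpha/D$, the sums over $j_2,\dots,j_k$ are dominated by their last terms. Under tuning (I), the contribution of a given $N$ is then at most a multiple of
$$b_k(M)\,(N/N_k^*)^{\beta(\theta)},\qquad\beta(\theta)=\theta(kD-d+1)/2-k(\alpha-1)-1.$$
We have $\beta(1)>0$ and $\beta(2\alpha/D)=k-1-\gamma$.

If $k<\gamma+1$, use $\theta=1$ for $N\le N_k^*$, and $\theta$ slightly above $2\alpha/D$ for $N>N_k^*$. This gives $\Sigma_k\lesssim b_k(M)$. If $k=\gamma+1$, the choice $\theta=2\alpha/D$ gives $\Sigma_k\lesssim(\log n)^kb_k(M)$. Tuning (II) changes these bounds by at most a power of $\log n$.

*Case $k>\gamma+1$.* Let $\nu_0$ be the smallest integer exceeding $\gamma$, so that $\nu\ge\nu_0$. Choose $0<\theta<2\alpha/D$ such that $\theta'=\theta(2\alpha+1)/2$ satisfies $\nu_0-\alpha+\theta'>0$. This is possible because that expression equals $\nu_0-\gamma$ at $\theta=2\alpha/D$.

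The sums over $j_2,\dots,j_k$ now converge geometrically, as they also do for $\theta=0$. So a given $N$ contributes at most
$$C^k(tN)^{\nu_0}N^{-\alpha}\min\{1,(N/N_1^*)^{\theta'}\}.$$
Summing over $N\le1/t$ gives
$$\Sigma_k\le C^k\big[b_1(M)+t^\alpha\min\{1,(tN_1^*)^{-\theta'}\}\big].\tag{14}$$

Under tuning (I) we may therefore take
$$r_n(M)=M^{\alpha-1}n^{-e_\infty}+\sum_{1\le k\le\gamma+1}b_k(M),\tag{15}$$
with the term $k=\gamma+1$, if present, multiplied by $(\log n)^k$.

For constants uniform over $[\alpha_0,\alpha_1]$, argue as follows. If $k\le K$, bound $\Sigma_k$ by $O((\log n)^k)$ times its largest summand, and use $\theta=2\alpha/D$ in place of the nearby values above. That summand is $O(b_k)$ in the first case and $O(b_1+t^\alpha)$ in the second. If $k>K$, use $\theta=0$ and $K\ge\alpha+1$ to get $\Sigma_k\le C^kt^\alpha$. This gives (15) uniformly, with an extra factor $(\log n)^K$.

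**Step 5: summation over scales.** Each term of (15), multiplied by $M^{-\sigma}$, is a power of $M$. Its values at the two ends of $[1,n^{1/D}]$ have the form $n^{-e}$, with $e$ as follows.

| Term | $M=1$ | $M=n^{1/D}$ |
|---|---|---|
| $M^{-\sigma}b_k(M)$ | $e_k$ | $e_0+(k-1)(\alpha-1)/D$ |
| $M^{\alpha-1-\sigma}n^{-e_\infty}$ | $e_\infty$ | $e_0+(\alpha-1)^2/D$ |

By Lemma 5.2, every entry is at least $e_*=\min(e_0,e_1,e_2,e_\infty)$. This proves (a).

Suppose there is no tie and $e_*\ne e_\infty$. Then at most one entry equals $e_*$. By Lemma 5.2, that entry does not belong to a term with $k=\gamma+1$. Its sum over dyadic $M$ is geometric with ratio different from one, and all other sums are polynomially smaller. This proves (b) in this case.

Finally, suppose that $e_\infty$ is the unique minimum, and let $\tau>0$ be small. Then $\sigma>\alpha^2-\alpha>\alpha-1$. Under tuning (I), the scales $M>n^\tau$ therefore contribute polynomially less than $n^{-e_\infty}$.

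For $M\le n^\tau$ use tuning (II). If $\tau$ is small, each $b_k(M)$ with $k\le\gamma+1$ is polynomially smaller than $n^{-e_\infty}$. Also $tN_1^*$ is polynomially large, because $e_\infty<e_1$. By (13) and (14), the error is at most a multiple of
$$M^{\alpha-1}t^\alpha+n^{C\eta}\,n^{-e_\infty-\tau'},$$
where $\tau'>0$ does not depend on $\eta$. Choose $\eta$ so that $C\eta<\tau'$. The weighted sum over $M$ is then $O(t^\alpha)$, and $t^\alpha$ has the order of the last term of (1). ∎

### 5.2. Upper bounds

The following lemma adapts a comparison between Wasserstein and negative Sobolev distances (Peyre [21]) to sets with different supports.

**Lemma 5.3.** *Let $1\le p<\infty$, $f\in\mathcal F_\alpha^{\rm con}$, $g\in\mathcal F_\alpha$ and $\|f-g\|_\Omega\le\epsilon$, with $\epsilon$ small. Then*
$$W_p(A_f,A_g)\lesssim d_{1/p,p}(A_f,A_g)+\epsilon^{1+1/p}.$$

*Proof.* The class $\mathcal F_\alpha$ is compact in $C^1$. The sets of two $C^1$-close members are mapped onto each other by a uniformly bi-Lipschitz map of $\mathbb R^d$, obtained by sliding along the field $Z$ from the proof of Lemma 2.1. Hence, uniformly over $\mathcal F^{\rm con}_\alpha$, the volume of $A_f$ is bounded below, and its Poincaré and Sobolev extension constants are bounded.

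Write $\Delta$ for the right side of the asserted inequality. Since $W^{1,p'}\subset B^1_{p',\infty}$,
$$\Big|\int\varphi\,(1_{A_g}-1_{A_f})\Big|\lesssim\Delta\|\varphi\|_{W^{1,p'}(\mathbb R^d)},\qquad|\lambda(A_g)-\lambda(A_f)|\lesssim\Delta.\tag{16}$$
For $p=1$, Kantorovich duality completes the proof.

Let $p>1$, and let $P_f,P_g$ be the two uniform distributions. Move the part of $P_g$ lying in $A_g\setminus A_f$ along the flow of $Z$ for time $2\epsilon$. The resulting probability measure $P$ has a density and is supported in $A_f$. The moved set has volume $O(\epsilon)$, and the flow has Jacobian bounded above and below. Thus
$$W_p(P_g,P)\lesssim\epsilon^{1+1/p},\qquad\Big|\int\varphi\,d(P-P_g)\Big|\lesssim\epsilon^{1+1/p}\|\nabla\varphi\|_{p'}.$$

Given a smooth $\varphi$, subtract its mean on $A_f$ and extend it from $A_f$ to $\mathbb R^d$. The last display and (16) give
$$\Big|\int\varphi\,d(P-P_f)\Big|\lesssim\Delta\|\nabla\varphi\|_{L^{p'}(A_f)}.$$
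By the Hahn–Banach theorem, $P-P_f=-\operatorname{div}F$ for a vector field $F$ supported in $A_f$ with $\|F\|_p\lesssim\Delta$. The path $(1-u)P_f+uP$ solves the continuity equation with flux $F$, and its density on $A_f$ is at least $1-u$. The Wasserstein speed of such a path is at most the $L^p$-norm of its velocity field (Ambrosio et al. [1], Theorem 8.3.1). Therefore
$$W_p(P_f,P)\le\|F\|_p\int_0^1(1-u)^{-1/p'}du\lesssim\Delta.\qquad∎$$

Let $\tilde f$ be the kernel estimator with bandwidth $(\log n/n)^{1/D}$. Standard exponential inequalities [10] give a constant $C_1$ such that
$$E=\{\|\tilde f-f\|_\Omega\le C_1\epsilon_n\}$$
has probability at least $1-n^{-3}$. Put $\mathbb G=\{g\in\mathcal F_\alpha:\|g-\tilde f\|_\Omega\le C_1\epsilon_n\}$, and choose $\bar J$ with $2^{\bar J}\asymp1/\epsilon_n$.

By (3), the levels $j>\bar J$ contribute $O(\epsilon_n^{1+\sigma})$ to the distance between the sets of any two members of $\mathcal F_\alpha$. Since $\alpha>1$,
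$$\epsilon_n^{1+\sigma}=o(n^{-e_0})\quad\text{for }\sigma>0.\tag{17}$$
For $\sigma=0$, the two sides differ by a power of $\log n$.

*Proof of Theorem 4.2.* (i) Split the data into $C_2\log n$ blocks, each of size $n_1\asymp n/\log n$. Let $\hat v_{j,k}$ be the median of the block estimators from Proposition 5.1(a). Define
$$\mathbb C_\alpha=\{g\in\mathbb G:\ |v_{j,k}(A_g)-\hat v_{j,k}|\le C_3\,r_{n_1}(2^j)\ \text{ for all }j\le\bar J\text{ and }k\},$$
where only wavelets meeting the cube are used. Their number is polynomial in $n$. For large $C_2$ and $C_3$, the inequalities of Chebyshev and Hoeffding give the stated coverage.

By (3), the coefficients of two members differ in only $O(2^{j(d-1)})$ places at level $j$. Their distance is therefore at most a multiple of
$$\sum_{j\le\bar J}2^{-j\sigma}r_{n_1}(2^j)+\epsilon_n^{1+\sigma}\lesssim\rho_n(\alpha,\sigma)(\log n)^C.$$
Lemmas 2.1 and 5.3 give the other bounds.

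(ii) We use Lepski's method [16]. Choose $L'$ so that $\mathcal F_\alpha(L,\delta)\subset\mathcal F_{\alpha'}(L',\delta)$ whenever $\alpha_0\le\alpha'\le\alpha\le\alpha_1$. Take a grid of mesh $1/\log n$ starting at $\alpha_0$. For each grid point $\alpha'$, form $\mathbb C_{\alpha'}$ with the constants appropriate to $L'$, but let $g$ range over $\mathcal F_{\alpha_0}(L',\delta)$. The diameter bounds are unaffected, since (3) and Lemmas 2.1 and 5.3 hold on this larger class.

Let $\hat{\mathbb C}$ be the last nonempty set in the decreasing sequence $\bigcap_{\alpha''\le\alpha'}\mathbb C_{\alpha''}$, or $\{f_0\}$ if there is none. Given $f\in\mathcal F_\alpha$, let $\alpha'$ be the largest grid point not exceeding $\alpha$. With probability at least $1-1/n$, $f$ belongs to every $\mathbb C_{\alpha''}$ with $\alpha''\le\alpha'$. Then $\mathbb C_{\alpha'}$ contains both $f$ and $\hat{\mathbb C}$. The exponents are Lipschitz in $\alpha$, so the rates for $\alpha'$ and $\alpha$ have the same order. ∎

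*Proof of the upper bounds in Theorems 3.1 and 3.2.* Both losses are bounded on the relevant classes. Any member of $\mathbb C_\alpha$ therefore gives the bounds with the logarithmic factor. We use $A_{f_0}$ whenever an estimator is undefined or, for $W_p$, empty.

Now let $\sigma>0$ and $p<\infty$, with no tie. Split the data into $2m-1$ blocks, where $2m>p$, and let $\hat v_{j,k}$ be the median of the estimators from Proposition 5.1(b). Its error exceeds $x\,r_n(2^j)$ with probability $O(x^{-2m})$. Its $p$th absolute moment is thus $O(r_n(2^j)^p)$.

For $j\ge1$, let $\hat I_j$ index the wavelets whose supporting cube meets $\{x\in\Omega:|\tilde f(x)-c|\le C_1\epsilon_n\}$. Let $\hat I_0$ index all basis functions of level $0$ that meet the cube. For $g\in\mathbb G$, the coefficients $v_{j,k}(A_g)$ vanish outside $\hat I_j$. Let $\hat g$ minimize over $\mathbb G$ the criterion
$$\Gamma(g)=\sum_{j\le\bar J}2^{-j\sigma}\Big(2^{-j(d-1)}\sum_{k\in\hat I_j}|v_{j,k}(A_g)-\hat v_{j,k}|^p\Big)^{1/p}.$$
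On $E$ we have $f\in\mathbb G$, and hence
$$d_{\sigma,p}(A_{\hat g},A_f)\le2\Gamma(f)+C\epsilon_n^{1+\sigma}.$$
On $E$, for $1\le j\le\bar J$, the set $\hat I_j$ is contained in the deterministic set of wavelets meeting $\{|f-c|\le2C_1\epsilon_n\}$, which has $O(2^{j(d-1)})$ elements. Jensen's inequality gives
$$\mathrm E\{\Gamma(f)1_E\}\lesssim\sum_{j\le\bar J}2^{-j\sigma}r_n(2^j)\lesssim\rho_n(\alpha,\sigma).$$
Together with (17), this proves the sharp bound in Theorem 3.1. Lemma 5.3 and (17), with $\sigma=1/p$, give the sharp bound in Theorem 3.2. ∎

### 5.3. Lower bounds

*Proof of the lower bounds in Theorems 3.1 and 3.2.* We construct a finite family in $\mathcal F^{\rm con}_\alpha$ for each term of (1). An estimator may be replaced by the nearest member of the family, at the cost of a factor two. In regression take $Y=\pm B$, with conditional probabilities $(1\pm f(X)/B)/2$. In models 2 and 3 it suffices to treat a Poisson sample of mean size $2n$, which contains $n$ observations with probability tending to one.

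Translate coordinates so that $f_0=c+x_1$ on a small closed cube $\Omega_0$ centred at zero, and write $x=(x_1,x')$. Every perturbation below is supported in $\Omega_0$, has integral zero, tends to zero in $C^1$, and has Hölder norm $O(c_0)$. For a small constant $c_0$, the perturbed functions belong to $\mathcal F_\alpha^{\rm con}$.

On these families, both losses dominate a multiple of the difference of volumes. For $d_{\sigma,p}$ this follows from level $0$ alone. For $W_p$, integrate a fixed nonnegative Lipschitz function supported in $A_{f_0}\setminus\Omega_0$. Its mean under the uniform distribution on $A_f$ is a constant divided by $\lambda(A_f)$.

Let $\psi$ be smooth, supported in $(-1/2,1/2)$, with $\int\psi=0$. Unless stated otherwise, $\psi=1$ near zero. Let $0\le\chi\le1$ be smooth, supported in $(-1/2,1/2)^{d-1}$, and equal to one on a centred cube of volume $3/4$. Given $h$, take $m\asymp h^{1-d}$ disjoint cells of side $h$ in $\Omega_0/2$, with centres $(0,z_i)$. Put $a=c_0h^\alpha$ and
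$$f_\xi=f_*+a\sum_{i=1}^m\xi_i\,\psi(x_1/h)\,\chi((x'-z_i)/h),\qquad\xi\in[-1,1]^m.$$
Here $f_*=f_0$, except in the fourth construction.

The data in different cells are independent. In all three models, the likelihood ratios $\ell_{i,u}$ in cell $i$, for $\xi_i=u$ against $\xi_i=0$, satisfy
$$\mathrm E_{f_*}\ell_{i,u}\ell_{i,u'}=\exp(\upsilon_iuu'),\qquad0\le\upsilon_i\lesssim na^2h^d.\tag{18}$$

**First term.** Let $h=n^{-1/D}$. The Varshamov–Gilbert bound gives a subset of $\{-1,1\}^m$ of cardinality exponential in $m$, with pairwise Hamming distances at least $m/8$. The Kullback–Leibler divergences are $O(c_0^2m)$.

For two of its members $\xi,\xi'$, put
$$\varphi(x)=\sum_i(\xi_i-\xi_i')\,\varphi_0\big((x-(0,z_i))/h\big),$$
where $\varphi_0\ge0$ is a smooth bump in the unit cell, equal to one near zero. The contour in cell $i$ is $x_1=-a\xi_i\chi$. Hence $\int\varphi\,(1_{A_{f_\xi}}-1_{A_{f_{\xi'}}})\gtrsim a$.

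The function $\varphi$ is bounded and supported in a slab of width $h$. Its wavelet component at scale $M\le1/h$ is $O(Mh)$, on a set of volume $O(1/M)$. At scale $M>1/h$ it is $O((Mh)^{-q})$, on a set of volume $O(h)$. Thus $\|\varphi\|_{B^s_{p',1}}\lesssim h^{-\sigma}$. By duality, the two sets are at distance $\gtrsim ah^\sigma$ in $B^{-s}_{p,\infty}$.

For probability measures $P,P'$ with densities bounded by a constant,
$$\Big|\int\varphi\,d(P-P')\Big|\lesssim\|\nabla\varphi\|_{p'}W_p(P,P'),$$
because the same density bound holds along their displacement interpolation; see [20]. Normalizing the two indicators multiplies the integral above by a factor of order one and adds $O(ah)$. Also $\|\nabla\varphi\|_{p'}\lesssim h^{-1/p}$. So the $W_p$-distance is $\gtrsim ah^{1/p}$. Fano's lemma (Tsybakov [28]) gives the lower bound $n^{-e_0}$ for both losses.

**Second term.** Let $h=n^{-1/(2\alpha+1)}$. Compare $f_0$ with $f_0+a\psi(x_1/h)\chi_0(x')$, where $\chi_0\ge0$ is a fixed bump. The divergence is $O(na^2h)=O(c_0^2)$, and the volumes differ by $a\int\chi_0$. Le Cam's two-point method gives $n^{-e_1}$, as in [7].

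For the last two terms we use two priors [28, Section 2.7]. Suppose the two mixture laws have total variation distance at most $1/2$. Suppose also that the prior means of the volume differ by $\Delta$, and that its prior standard deviations are $o(\Delta)$. Then the minimax risk for the volume is $\gtrsim\Delta$.

**Third term.** If $d\le2\alpha-1$, then $e_2\ge e_1$ and there is nothing to prove. Otherwise let $h=n^{-2/(4\alpha+d+1)}$, and choose $\psi(y)=1+y$ near zero. Compare $\xi=0$ with independent random signs. By (18), the chi-square divergence is
$$\prod_i\cosh\upsilon_i-1\le\exp(Cc_0^4)-1.$$
In cell $i$ the contour is $x_1=-a\xi_i\chi/(1+a\xi_i\chi/h)$. Its average over the sign is
$$\frac{a^2\chi^2/h}{1-a^2\chi^2/h^2}.$$
The mean volume therefore changes by an amount of order $a^2/h\asymp n^{-e_2}$. Its standard deviation is $O(ah^{(d-1)/2})$, which is $o(a^2/h)$ because $d>2\alpha-1$.

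**Fourth term.** Let $h=(\log n/n)^{1/D}$, $\nu=\lceil C_4\log n\rceil$ and $b=a/\nu$. Then $b^\alpha$ has the order of the last term of (1), and we may assume $b^\alpha\ge n^{-e_1}$. With a cutoff $\chi_*$ supported in $\Omega_0$ and equal to one on $\Omega_0/2$, take
$$f_*=f_0+c_0\pi^{-1}b^{\alpha+1}\,\partial_1\{\chi_*(x)\sin(\pi x_1/b)\}.$$
On the cells, $f_*=c+x_1+c_0b^\alpha\cos(\pi x_1/b)$.

For $\iota\in\{0,1\}$, let $\pi_\iota$ give mass $2^{1-\nu}\binom\nu r$ to each point $r/\nu$ with $0\le r\le\nu$ and $r\equiv\iota\pmod2$. A difference of order $\nu$ annihilates polynomials of lower degree, so $\pi_0$ and $\pi_1$ share their moments up to order $\nu-1$. Draw the $\xi_i$ independently from $\pi_\iota$. Expanding (18),
$$\mathrm E_{f_*}\Big(\int\ell_{i,u}\,d(\pi_0-\pi_1)(u)\Big)^2\le4\sum_{r\ge\nu}\frac{\upsilon_i^r}{r!}\le4\exp(e\upsilon_i-\nu).$$
Since $\upsilon_i\lesssim\log n$, summing the total variation distances over the cells shows that the two mixtures merge when $C_4$ is large.

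In cell $i$, the contour solves $x_1+a\xi_i\chi+c_0b^\alpha\cos(\pi x_1/b)=0$. Therefore
$$-x_1=a\xi_i\chi+c_0b^\alpha\cos(\pi\nu\xi_i\chi)+O(b^{2\alpha-1}).$$
The first term has the same mean under both priors. Where $\chi=1$, the cosine equals $(-1)^\iota$, and this happens on at least three quarters of each cross-section. The mean volumes thus differ by at least $\{c_0-o(1)\}b^\alpha mh^{d-1}\gtrsim b^\alpha$. The standard deviations are
$$O(ah^{(d-1)/2})=O\big(\{\log n/(nh)\}^{1/2}\big)=o(n^{-e_1})=o(b^\alpha).$$
This gives the last term of (1). ∎

*Proof of Proposition 4.1.* Write $J=J_n$, and let $\phi,\psi$ now denote the univariate scaling function and wavelet. Add a constant of order $2^{-J}$ to $f_0$, so that the flat piece of its contour passes through a maximizer of $|\psi(2^Jx_1-k_1)|$ for some $k_1$. Call the result $f_1$, and put
$$f_2=f_1+c_02^{-\alpha J}\,\psi(2^Jx_1-k_1)\sum_{k_2,\dots,k_d}\ \prod_{i=2}^d\phi(2^Jx_i-k_i).$$
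The sum runs over the tensor wavelets supported in the cube where $f_0$ is affine. Both functions belong to $\mathcal F_\alpha$ for small $c_0$. The translates of $\phi$ sum to one, so the volumes of $A_{f_1}$ and $A_{f_2}$ differ by an amount of order $2^{-\alpha J}$.

The two functions have the same coefficients below level $J$, and the posterior factorizes over coefficients. Hence the part of a posterior draw below level $J$ has the same unconditional law under $f_1$ and $f_2$. The remaining part vanishes with probability tending to one. The volume of a draw cannot be within one third of the gap of both true volumes, which proves the claim. ∎

## References

[1] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[2] P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 1988.

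[3] L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 23, 1995.

[4] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

[5] I. Castillo and R. Nickl. On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. *Ann. Statist.*, 42, 2014.

[6] M. Chakraborty and S. Ghosal. Convergence rates for Bayesian estimation and testing in monotone regression. *Electron. J. Stat.*, 15, 2021.

[7] X. Chen and W. Y. Gao. Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673, version of March 2026.

[8] V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields*, 183, 2022.

[9] G. Gayraud and J. Rousseau. Rates of convergence for a Bayesian level set estimation. *Scand. J. Stat.*, 32, 2005.

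[10] E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

[11] Y. Han, J. Jiao and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields*, 177, 2020.

[12] M. Hoffmann, J. Rousseau and J. Schmidt-Hieber. On adaptive posterior concentration rates. *Ann. Statist.*, 43, 2015.

[13] G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 24, 1996.

[14] V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. Henri Poincaré Probab. Stat.*, 57, 2021.

[15] G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, 150, 2011.

[16] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 1991.

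[17] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

[18] W. Li and S. Ghosal. Posterior contraction and credible regions for level sets. *Electron. J. Stat.*, 15, 2021.

[19] L. Lin and D. B. Dunson. Bayesian monotone regression using Gaussian process projection. *Biometrika*, 101, 2014.

[20] J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 50, 2022.

[21] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 24, 2018.

[22] W. Polonik. Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *Ann. Statist.*, 23, 1995.

[23] W. Qiao. Nonparametric estimation of surface integrals on level sets. *Bernoulli*, 27, 2021.

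[24] P. Rigollet and R. Vert. Optimal rates for plug-in estimators of density level sets. *Bernoulli*, 15, 2009.

[25] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS, 2008.

[26] A. Singh, C. Scott and R. Nowak. Adaptive Hausdorff estimation of density level sets. *Ann. Statist.*, 37, 2009.

[27] A. B. Tsybakov. On nonparametric estimation of density level sets. *Ann. Statist.*, 25, 1997.

[28] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[29] A. Uppal, S. Singh and B. Póczos. Nonparametric density estimation and convergence rates for GANs under Besov IPM losses. *Advances in Neural Information Processing Systems*, 32, 2019.
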